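\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,enumitem,hyperref}
\setlist{leftmargin=5.5mm}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Query}{{\rm Query}}
\newcommand{\AllQuery}{{\rm AllQuery}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Finding Subcube Heavy Hitters in One Pass,\\ With or Without the Class Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
In the subcube heavy hitters problem, a stream of $d$-dimensional items must be summarized so that, for any $k$ coordinates chosen afterwards, the joint values of frequency at least $\gamma$ can be recognized. In general this takes about $kd/\gamma$ space. Kveton, Muthukrishnan, Vu and Xian obtained $\tO(\ell d/\gamma)$ space with two passes when the stream is close to a Naive Bayes model with $\ell$ classes and every item carries its class label. They asked whether the labels have to be observed.

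Under their assumption, we give a deterministic algorithm that makes one pass in the same space. It lists the heavy hitters of a subcube in $\tO(\ell k+(\ell+k)/\gamma)$ time, down from $\tO(\ell k^2/\gamma^2)$. We also prove a lower bound for any number of passes. For $k\le d/2$ and alphabets of size at least $1/\gamma$, it settles the space complexity at $\tilde\Theta(d\min\{\ell,k\}/\gamma)$.

We then remove the labels. If the model error is at most a small constant times $\gamma/(\ell^2\log^3k)$, one pass over an unlabeled stream in arbitrary order and $\tO(d\cdot\poly(\ell/\gamma))$ space suffice to answer all queries. No separation between the classes is assumed. This second algorithm takes exponential time.
\end{abstract}

\section{Introduction}

An analyst who studies a stream of records with many attributes seldom knows in advance which attributes will matter. A useful summary should therefore report the frequent combinations of values for every choice of attributes. If the choices may be large and the data is arbitrary, the size of such a summary is quadratic in the number of attributes. Kveton, Muthukrishnan, Vu and Xian~\cite{KMVX} showed that a probabilistic model of the data makes it linear. Their algorithm reads the stream twice, and it must be told the class of each record. We show how to dispense with both requirements.

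\paragraph{Subcube heavy hitter problems.}
We use the definitions of~\cite{KMVX}. The stream has $m$ items from $[n]^d$. A \emph{subcube} is a set $T=\{T_1,\ldots,T_k\}$ of coordinates. For $v\in[n]^k$, let $f_T(v)$ be the fraction of items that take the values $v$ on $T$. The parameters $k$ and $\gamma$ are given in advance, and two kinds of queries arrive after the stream.
\begin{itemize}
\item $\Query(T,v)$ must return YES when $f_T(v)\ge\gamma$ and NO when $f_T(v)<\gamma/4$. With probability at least $3/4$, the answers must be correct for all $T$ of size $k$ and all $v$ simultaneously.
\item $\AllQuery(T)$ lists the $v$ for which $\Query(T,v)$ returns YES.
\end{itemize}
The notation $\tO$ hides factors polylogarithmic in $m,n,d,\ell$ and $1/\gamma$, where $\ell$ is the number of classes. A polynomial upper bound on $m$ is known, and arithmetic operations take unit time.

\paragraph{Related works.}
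Without a model, a uniform sample solves the problem in $\tO(kd/\gamma)$ space~\cite{KMVX}, which nearly matches the itemset lower bound of Liberty et al.~\cite{LMTU}. Chierichetti et al.~\cite{CGKPTT} recently gave a short proof of the quadratic lower bound for constant additive error. Cormode, Dickens and Woodruff~\cite{CDW} proved exponential lower bounds for other statistics of a subcube chosen after the stream.

Under the Naive Bayes assumption, the best result we know is the main theorem of~\cite{KMVX}, shown in Table~\ref{tab}. That paper also tests a one-pass Count-Min heuristic, for which it gives no guarantee, and it leaves open the case of an unobserved class. The graphical model sketch~\cite{GMS} estimates probabilities of full $d$-dimensional vectors.

A Naive Bayes model with a hidden class is a mixture of product distributions. Such mixtures have been studied extensively in learning theory~\cite{FOS,CM,GJMRS}, where the input consists of independent samples and the concern is time and sample size. In our setting an adversary orders the stream, and a prefix need not resemble the model. We know of no earlier space bound for this case below that of sampling.

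\paragraph{Our contributions.}
Let $\alpha$ bound the difference between any subcube frequency and its Naive Bayes prediction; see \eqref{eq:nb}.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & Labels & Model error $\alpha$ & Passes & Space & $\AllQuery$ time\\
\midrule
Sampling \cite{KMVX} & no & any & 1 & $\tO(kd/\gamma)$ & polynomial\\
Main theorem of \cite{KMVX} & yes & $\gamma/10$ & 2 & $\tO(\ell d/\gamma)$ & $\tO(\ell k^2/\gamma^2)$\\
Theorem \ref{thm:nb} & yes & $\gamma/4$ & 1 & $\tO(\ell d/\gamma)$ & $\tO(\ell k+(\ell+k)/\gamma)$\\
Theorem \ref{thm:lower} & yes & $\gamma/10$ & any & $\Omega(d\min\{\ell,k\}/\gamma)$ & --\\
Theorem \ref{thm:hidden} & no & $c\gamma/(\ell^2\log^3k)$ & 1 & $\tO(d\cdot\poly(\ell/\gamma))$ & exponential\\
\bottomrule
\end{tabular}
\caption{Bounds for subcube heavy hitters. Here $c>0$ is an absolute constant.}\label{tab}
\end{table}

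\begin{itemize}
\item With labels, we improve the main theorem of~\cite{KMVX} in the number of passes and in the listing time, with no further assumption. Our lower bound shows that the better of this algorithm and sampling uses optimal space, up to polylogarithmic factors.
\item Without labels, we prove a tradeoff. For every integer $1\le J\le\log_2k$, one pass and $\tO(dk^{1/J}\poly(\ell/\gamma))$ space suffice if $\alpha\le c\gamma/(\ell^2J^3)$. The largest $J$ gives the last row of the table. If $\ell$ is constant, as in~\cite{KMVX}, then for every fixed $\epsilon>0$ a model error of a small constant times $\gamma$ gives $\tO(dk^\epsilon\poly(1/\gamma))$ space.
\end{itemize}
The second result is our main technical contribution. It is a statement about space only. It also needs a closer fit than $\gamma/10$, and we have not optimized its polynomial, whose degree is large.

\paragraph{Background on the techniques.}
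With labels we multiply approximate marginals, as the heuristic of~\cite{KMVX} does, but we take them from Misra--Gries summaries~\cite{MG}. Bose et al.~\cite{BKMT} showed that these summaries become more accurate as a frequency approaches $1$. We deduce that the error of the product does not grow with $k$. The lower bound uses selector coordinates, as in~\cite{LMTU,CGKPTT}.

Without labels, we use the fact that constraints which fail with probability about $1/K$ can be recorded for $K$ items in about $d$ space. The algorithm learns such sets of constraints during the pass, for each class and for $J$ values of $K$. They play a role like that of containers in combinatorics~\cite{KW}, and we keep a short list of them, in the spirit of list-decodable learning~\cite{CSV}. A query then splits into $J$ pieces that can be evaluated separately, but not jointly. We use these evaluations to replace the query by an almost equivalent one from a small family, on which a small independent sample is accurate. This last step borrows the random division of coordinates into two views~\cite{CR} and minimum distance estimation~\cite{Yat}.

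\section{The Near-Independence Assumption}\label{sec:ind}

\paragraph{The near-independence assumption.}
We begin with a single class. Write $f_i$ for $f_{\{i\}}$.
\begin{tcolorbox}
The stream is \emph{near-independent with error $\alpha$} if $\bigl|f_T(v)-\prod_{i}f_{T_i}(v_i)\bigr|\le\alpha$ for all subcubes $T$ and all $v$.
\end{tcolorbox}

\paragraph{Algorithm details.}
A Misra--Gries summary keeps at most $s$ positive counters. An arriving value increments its counter. If $s+1$ counters are then positive, all of them are decremented. We run one summary for each coordinate $i$ and let $\hat f_i(y)$ be the final counter of $y$ divided by $m$.

\begin{lemma}[Bose et al.~\cite{BKMT}]\label{lem:mg}
For all $i$ and $y$, we have $0\le f_i(y)-\hat f_i(y)\le(1-f_i(y))/s$.
\end{lemma}
\begin{proof}
A round of decrements discards at most one occurrence of $y$ and at least $s$ occurrences of other values. There are $(1-f_i(y))m$ occurrences of other values.
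\end{proof}

Errors of this form do not accumulate in a product.

\begin{lemma}\label{lem:prod}
Let $\tau\ge0$. Suppose that $0\le b_i\le c_i\le1$ and $c_i-b_i\le\tau(1-c_i)$ for all $i$. Then $0\le\prod_ic_i-\prod_ib_i\le\tau$.
\end{lemma}
\begin{proof}
Replacing one factor at a time gives
\[
\prod_ic_i-\prod_ib_i\le\sum_i(c_i-b_i)\prod_{j\ne i}c_j\le\tau\sum_i(1-c_i)\prod_{j\ne i}c_j .
\]
The last sum is the probability of exactly one failure in independent trials with success probabilities $c_i$, so it is at most $1$.
\end{proof}

Let $\hat q_T(v)=\prod_i\hat f_{T_i}(v_i)$. Let $\tilde q_T(v)$ equal $\hat q_T(v)$ if this is at least $1/s$, and $0$ otherwise. The two lemmas give the following.

\begin{corollary}\label{cor:prod}
For all $T$ and $v$, we have $0\le\prod_if_{T_i}(v_i)-\tilde q_T(v)\le2/s$.
\end{corollary}

\begin{tcolorbox}
\begin{enumerate}
\item Run a Misra--Gries summary with $s=\lceil8/\gamma\rceil$ on each coordinate. After the pass, sort each summary both by value and by count.
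\item Answer YES to $\Query(T,v)$ exactly when $\tilde q_T(v)\ge\gamma/2$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:list}
Given $T$, the at most $s$ vectors $v$ with $\tilde q_T(v)>0$ can be listed with their values in $\tO(k+s)$ time. Each is represented by at most $\log_2s$ edits to a common base vector.
\end{lemma}
\begin{proof}
The list has at most $s$ members because $\sum_v\hat q_T(v)\le1$. Let $b_i$ maximize $\hat f_{T_i}$, and take $b$ as the base. If $\hat q_T(b)<1/s$, the list is empty. Otherwise, an edit that replaces $b_i$ by $y$ multiplies $\hat q_T$ by the ratio $\hat f_{T_i}(y)/\hat f_{T_i}(b_i)\le1$. Since $\hat f_{T_i}(y)\le1/2$, a member has at most $\log_2s$ edits.

Sort the positions by decreasing best ratio, omitting those with only one stored value, and search depth first from $b$. At a member, scan the positions after its last edit, and try the edits of each position by decreasing ratio. Recurse when an edit gives a member. Leave the position at the first failure, and end the scan if that failure was the best edit of the position. Undoing the last edit of a member gives a member, so every member is reached exactly once. Each scan has at most one more failure than successes. Hence there are $O(s)$ trials.
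\end{proof}

\begin{theorem}\label{thm:ind}
For near-independent streams with error $\alpha\le\gamma/4$, subcube heavy hitters can be solved deterministically in one pass and $\tO(d/\gamma)$ space, with $\tO(k)$ time for $\Query$ and $\tO(k/\gamma)$ time for $\AllQuery$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:prod}, $f_T(v)-\gamma/2\le\tilde q_T(v)\le f_T(v)+\gamma/4$, so the answers are correct. There are $ds$ counters, and $\Query$ makes $k$ lookups. For $\AllQuery$, filter the list of Lemma~\ref{lem:list} and write out the remaining vectors.
\end{proof}

\section{The Naive Bayes Assumption}\label{sec:nb}

\paragraph{The Naive Bayes assumption.}
Now each item has a class in $[\ell]$. Let $w_z$ be the fraction of items in class $z$, and let $f_i(y\mid z)$ be the frequency of $y$ in coordinate $i$ among them. Empty classes are ignored.
\begin{tcolorbox}
The stream satisfies the \emph{Naive Bayes assumption with error $\alpha$} if, for all subcubes $T$ of every size and all $v$,
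\begin{equation}\label{eq:nb}
\Bigl|f_T(v)-\sum_{z}w_z\prod_{i}f_{T_i}(v_i\mid z)\Bigr|\le\alpha .
\end{equation}
\end{tcolorbox}
Kveton et al.\ assume this with $\alpha\le\gamma/10$. In this section, as in their paper, the algorithm sees the classes.

\paragraph{Algorithm details.}
We summarize each class separately and average the estimates.
\begin{tcolorbox}
\begin{enumerate}
\item For each class $z$, count its items and run the pass of Section~\ref{sec:ind} on them. Let $\tilde q_{z,T}$ be the resulting estimate.
\item Answer YES to $\Query(T,v)$ exactly when $\sum_zw_z\tilde q_{z,T}(v)\ge\gamma/2$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:nb}
Under the Naive Bayes assumption with error $\alpha\le\gamma/4$, subcube heavy hitters can be solved deterministically in one pass and $\tO(\ell d/\gamma)$ space, with $\tO(\ell k)$ time for $\Query$ and $\tO(\ell k+(\ell+k)/\gamma)$ time for $\AllQuery$.
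\end{theorem}
\begin{proof}
Average Corollary~\ref{cor:prod} over the classes and apply \eqref{eq:nb}. The estimate lies between $f_T(v)-\gamma/2$ and $f_T(v)+\gamma/4$, which proves correctness. There are $\ell ds$ counters, and $\Query$ makes $\ell k$ lookups.

For $\AllQuery$, apply Lemma~\ref{lem:list} to every class, in $\tO(\ell k+\ell s)$ time. We must recognize equal vectors in different lists without writing them out. We use the naming technique of Karp, Miller and Rosenberg~\cite{KMR}. Build a balanced binary tree on the $k$ positions. A base vector gets a name at every node. A listed vector gets a name at its edited leaves and their ancestors, and it inherits the name of its base elsewhere. At a leaf, the name is the value. At an internal node, processed bottom up, we sort the pairs of child names and give two pairs the same name exactly when they are equal. By induction, two vectors have the same name at a node exactly when they agree below it. In total $O(\ell k+\ell s\log s\log k)$ pairs are sorted.

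Now add the values $w_z\tilde q_{z,T}(v)$ that share a name at the root. At most $2/\gamma$ of the sums reach $\gamma/2$, and writing out their vectors takes $O(k/\gamma)$ time.
\end{proof}

The factors $\ell$ and $1/\gamma$ in the space bound have to be multiplied, until sampling becomes cheaper.

\begin{theorem}\label{thm:lower}
Let $\gamma\le1/128$, $n\ge1/\gamma$ and $k\le d/2$. Any algorithm for subcube heavy hitters under the Naive Bayes assumption with error $\gamma/10$ uses $\Omega(d\min\{\ell,k\}/\gamma)$ bits. This holds for randomized algorithms with any number of passes, and for $m\le\poly(d/\gamma)$.
\end{theorem}
\begin{proof}
Let $h=\lfloor1/(128\gamma)\rfloor$, so that $2\gamma\le1/(64h)\le4\gamma$. Let $t=\lfloor\min\{\ell,k\}/64\rfloor$, and suppose first that $t\ge1$. By Hoeffding's inequality, a random word of $[64]^t$ agrees with a fixed word in at least $t/32$ places with probability at most $e^{-t/2048}$. A greedy choice thus gives a code $\mathcal C\subseteq[64]^t$ of size at least $e^{t/2048}$ whose distinct words agree in fewer than $t/32$ places.

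We define a Naive Bayes distribution with equally likely classes $(r,b)\in[t]\times[64]$. Each class has a binary \emph{selector} coordinate, which is on exactly in that class. Another $k-63t-1$ coordinates are constant. The remaining $d'\ge d/4$ coordinates carry data. A message consists of a word $c^{i,y}\in\mathcal C$ for each data coordinate $i$ and each $y\in[h]$. In class $(r,b)$, coordinate $i$ takes the value $y$ with probability $1/h$ if $c^{i,y}_r=b$, and with probability $0$ otherwise. The remaining probability goes to the value $h+1$.

Given $i$, $y$ and $c\in\mathcal C$, consider the query that requires the value $y$ in coordinate $i$, the constant values, and that the $63t$ selectors $(r,b)$ with $b\ne c_r$ be off. It has $k$ coordinates. Its probability is the number of agreements of $c$ and $c^{i,y}$, divided by $64th$. This is at least $2\gamma$ if $c=c^{i,y}$, and less than $\gamma/8$ otherwise.

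If $t=0$, use one class, $k-1$ constant coordinates and $d'=d-k+1$ data coordinates. Give each $y\in[h]$ probability $1/h$ or $0$ in each data coordinate, according to one message bit, and give the rest to $h+1$. One query reveals each bit.

To obtain a stream, draw the same number $\poly(d/\gamma)$ of items from each class. By Hoeffding's inequality and a union bound over at most $(h+2)^d$ partial assignments per class, some outcome has every subcube frequency in every class within $\gamma/(100d)$ of its probability. Fix such an outcome for each message. Both terms in \eqref{eq:nb} are then within $\gamma/100$ of the model probability. So the assumption holds, and correct answers determine the message. The final memory state therefore determines a uniformly random message with probability at least $3/4$. There are $2^{\Omega(d'h\max\{t,1\})}$ messages, and the bound follows from Fano's inequality.
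\end{proof}

\section{The Hidden Class Assumption}\label{sec:hidden}

\paragraph{The hidden class assumption.}
We keep the model and withhold the labels. Items are identified with their positions in the stream, so equal vectors may have different classes.
\begin{tcolorbox}
The stream satisfies the \emph{hidden class assumption with error $\alpha$} if \eqref{eq:nb} holds for some assignment of classes $z(x)\in[\ell]$ to its items $x$. The algorithm knows $\ell$ but not the assignment.
\end{tcolorbox}
Fix such an assignment for the analysis, and fix an integer $1\le J\le\log_2k$. Until the proof of Theorem~\ref{thm:hidden}, we assume that $a:=1/\alpha$ is an integer, that $a\ge\max\{100\ell,J\}$, and that $m$ is a known multiple of $a$.

A \emph{literal} is a pair $e=(i,y)\in[d]\times[n]$. An item \emph{violates} $e$ if its $i$th coordinate is not $y$. For a set $B$ of literals, $V_B(x)$ is the number of them that $x$ violates. A \emph{pattern} is a set of literals on distinct coordinates, so a query is a pattern of size $k$. Let $\mu$ be the uniform distribution on the items; we call $\mu(X)$ the \emph{mass} of $X$. For $e=(i,y)$ put $\theta_z(e)=1-f_i(y\mid z)$, and define
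\[
\theta_z(B)=\sum_{e\in B}\theta_z(e),\quad
q_z(B)=\prod_{e\in B}(1-\theta_z(e)),\quad
q(B)=\sum_zw_zq_z(B),\quad
f(B)=\mu\{V_B=0\}.
\]
The assumption says that $|f(P)-q(P)|\le\alpha$ for all patterns $P$. If $B$ is not a pattern then $f(B)=0$, so $f(B)\le q(B)+\alpha$ holds for every set $B$.

The mean of $V_B$ in class $z$ is $\theta_z(B)$. For $t>0$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\theta_z(B)\le t\quad\Longrightarrow\quad\mu\{x:z(x)=z,\ V_B(x)>at\}\le\alpha w_z .
\end{equation}
We also need a bound in the other direction, although \eqref{eq:nb} does not assert independence within any single class. Call $x$ \emph{$(B,t)$-deceptive} if $V_B(x)\le t$ and $\theta_{z(x)}(B)\ge a^2t$.

\begin{lemma}\label{lem:dec}
Let $B$ be a set of literals and let $t\ge1$.
\begin{enumerate}
\item[(a)] The $(B,t)$-deceptive items have mass at most $4\alpha$.
\item[(b)] Let $\mu'$ be a distribution on items that is within $\alpha$ of $\mu$ on all events $\{z(x)\in Z,\ V_{B'}(x)=0\}$ with $Z\subseteq[\ell]$ and $|B'|\le|B|/t$. Then the $(B,t)$-deceptive items have $\mu'$-measure at most $6\alpha$.
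\end{enumerate}
\end{lemma}
\begin{proof}
Form $B'$ by keeping each literal of $B$ independently with probability $p=\alpha/t$. Let $F_z$ be the expected mass of the items of class $z$ with $V_{B'}=0$. By convexity,
\[
F_z=\frac1m\sum_{x:z(x)=z}(1-p)^{V_B(x)}\ge w_z(1-p)^{\theta_z(B)}\ge w_z\bigl(e^{-p\theta_z(B)}-p\bigr).
\]
The last step uses $(1-p)^\theta\ge e^{-p\theta-p^2\theta}\ge e^{-p\theta}-p\cdot p\theta e^{-p\theta}$ for $\theta\ge0$. On the other hand, taking expectations in $f(B')\le q(B')+\alpha$ gives
\[
\sum_zF_z\le\sum_zw_z\prod_{e\in B}(1-p\theta_z(e))+\alpha\le\sum_zw_ze^{-p\theta_z(B)}+\alpha .
\]
Let $Z=\{z:\theta_z(B)\ge a^2t\}$. Subtracting the lower bounds for $z\notin Z$, we obtain $\sum_{z\in Z}F_z\le e^{-a}+p+\alpha\le3\alpha$. A deceptive item has its class in $Z$, and it has $V_{B'}=0$ with probability at least $1-pt=1-\alpha$. So these items have mass at most $3\alpha/(1-\alpha)$, which proves (a).

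For (b), Markov's inequality gives $\Pr[|B'|>|B|/t]\le\alpha$. The expectation of $\mu'\{z(x)\in Z,\ V_{B'}(x)=0\}$ is therefore at most $5\alpha$, and the same argument gives the bound $5\alpha/(1-\alpha)$.
\end{proof}

\paragraph{Algorithm details: the pass.}
Put $R=k^{1/J}\ge2$. For the \emph{levels} $j=0,\ldots,J-1$, let
\[
D_j=d/R^j\ge1,\qquad E_j=\lceil a^3R^j\rceil,\qquad K_j=a^{11}R^{j+1},\qquad N_j=\lceil c_0a^2K_j\log(nd)\rceil,
\]
where $c_0$ is a large constant. Before the pass we draw independent samples
\begin{equation}\label{eq:order}
\mu_0,\ \nu_1,\ \mu_1,\ \ldots,\ \nu_{J-1},\ \mu_{J-1},\ \nu_J
\end{equation}
of uniform stream positions, with replacement. The sample $\mu_j$ has size $N_j$, and each $\nu_j$ has size $N_0$. We use the same symbols for their empirical distributions.

The items of $\mu_0$ and of every $\nu_j$ are kept in full. The larger samples are kept only on certain sets of literals, called \emph{templates}, where they have few violations. Templates are never changed or removed. Step (a) below proposes sets for the next level, and step (b) keeps their number from growing with the level.

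\begin{tcolorbox}
\begin{enumerate}
\item Level $0$ has one template, the set of all literals, created at time $0$. Every item of $\mu_0$ counts as stored under it on arrival.
\item When an item $x$ of $\mu_j$ arrives, $j\ge1$, \emph{store it under} each existing level-$j$ template $A$ with $V_A(x)\le a^{13}D_j$. That is, record its index in the sample and the literals of $A$ that it violates.
\item After every $\alpha m$ items there is a \emph{checkpoint}. At a checkpoint, do the following for $j=1,\ldots,J-1$.
\begin{enumerate}
\item \emph{Split.} For each level-$(j-1)$ template $A$, find patterns $C_1,\ldots,C_\ell\subseteq A$ such that every $B\subseteq A$ of size $E_j$ satisfies
\[
\mu_{j-1}\left\{x:\begin{array}{l}x\text{ is stored under }A,\ V_B(x)=0,\text{ and there is}\\ \text{no }r\text{ with }C_r\cap B\ne\emptyset\text{ and }V_{C_r}(x)\le D_j\end{array}\right\}\le7\alpha .
\]
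These patterns, over all $A$, are the current \emph{candidates}. Let $\mathcal U$ be the family of all unions of current candidates, including the empty union.
\item \emph{Merge.} Find $U_1,\ldots,U_\ell\in\mathcal U$ such that every $C\in\mathcal U$ satisfies
\[
\nu_j\left\{x:\begin{array}{l}x\text{ has arrived},\ V_C(x)\le a^4D_j,\text{ and there is}\\ \text{no }r\text{ with }C\subseteq U_r\text{ and }V_{U_r}(x)\le a^{10}D_j\end{array}\right\}\le7\alpha .
\]
Add $U_1,\ldots,U_\ell$ to the level-$j$ templates.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}
Both conditions can be checked from the stored data. The searches are exhaustive and deterministic, and they return empty sets if there is no solution. A level has at most $\ell a\le a^2$ templates, so there are at most $a^3$ current candidates.

\paragraph{Accuracy of the samples.}
The level-$j$ candidates at all checkpoints are determined by the samples before $\nu_j$ in \eqref{eq:order}. The level-$j$ templates are determined by the samples before $\mu_j$. Below we compare the average of a $[0,1]$-valued function under a sample with its average under $\mu$. Once the earlier samples are fixed, each such function is given by one of a constant number of formulas and the following data.
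\begin{itemize}
\item For $\mu_j$: at most two sets of at most $K_j$ literals, a set of classes, a level-$j$ template and a checkpoint. This makes $\exp(O(K_j\log(nd)))$ functions.
\item For $\nu_j$ with $j<J$: a checkpoint, a class and a member of $\mathcal U$. This makes $\exp(O(a^3))$ functions.
\end{itemize}
By Hoeffding's inequality and a union bound, with probability at least $0.9$ all these averages are accurate to within $\alpha$, for all these samples. We assume this event in Lemmas~\ref{lem:search}--\ref{lem:sig}. The sample $\nu_J$ is used only at the end.

\begin{lemma}\label{lem:search}
Every Split and Merge search has a solution.
\end{lemma}
\begin{proof}
For Split, take $C_z=\{e\in A:\theta_z(e)\le1/(aR^j)\}$ for each class $z$. This is a pattern, since at most one literal per coordinate has $\theta_z(e)<1/2$. Thus $\theta_z(C_z)\le D_j/a$. Let $x$ be counted in the condition for $B$, and let $z=z(x)$. If $C_z\cap B=\emptyset$, then $\theta_z(B)\ge E_j/(aR^j)\ge a^2$, and $x$ is $(B,1)$-deceptive. Otherwise $V_{C_z}(x)>D_j$. By Lemma~\ref{lem:dec}(a) and \eqref{eq:markov}, these two kinds of items have mass at most $4\alpha$ and $\alpha$. Their total measure in the sample is at most $7\alpha$.

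For Merge, let $U_z$ be the union of the candidates $C'$ with $\theta_z(C')<a^6D_j$. Then $\theta_z(U_z)\le a^9D_j$. Let $x$ be counted in the condition for $C$, and let $z=z(x)$. If $C\not\subseteq U_z$, then $C$ contains a candidate $C'$ with $\theta_z(C')\ge a^6D_j$, and $x$ is $(C,a^4D_j)$-deceptive. Otherwise $V_{U_z}(x)>a^{10}D_j$. The same two bounds apply.
\end{proof}

The \emph{core} of class $z$ at level $j$ is $Q_{z,j}=\{e:\theta_z(e)\le1/(a^5R^j)\}$. For $j\ge1$, a level-$j$ template $A$ is \emph{good for $z$} if
\[
\theta_z(A)\le a^{12}D_j\qquad\text{and}\qquad|Q_{z,j}\setminus A|\le2a^3R^j .
\]
The level-$0$ template is declared good for every class. The next lemma shows that a class obtains a good template at the next level once a small mass of its items has passed, whatever their order.

\begin{lemma}\label{lem:progress}
Let $1\le j<J$, and let $A$ be a level-$(j-1)$ template that is good for $z$. At a checkpoint, let $X$ be the set of items of class $z$ that have arrived since $A$ was created. If $\mu(X)\ge20\ell\alpha$, then this checkpoint creates a level-$j$ template that is good for $z$.
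\end{lemma}
\begin{proof}
Let $C_1,\ldots,C_\ell$ be the candidates obtained from $A$. Let $C$ be the union of those with $\theta_z(C_r)<a^2D_j$. Then $C\in\mathcal U$ and $\theta_z(C)\le a^3D_j$. We claim that
\begin{equation}\label{eq:cover}
|(Q_{z,j}\cap A)\setminus C|<E_j .
\end{equation}
Otherwise, choose a subset $B$ of this set of size $E_j$. Then $\theta_z(B)\le2/a^2\le\alpha$, so the items of $X$ with $V_B>0$ have mass at most $\alpha$. By \eqref{eq:markov}, the items of $X$ that fail the storage test for $A$ also have mass at most $\alpha$; at level $0$ there is no test. Hence the items of $X$ that are stored under $A$ and have $V_B=0$ have $\mu_{j-1}$-measure at least $(20\ell-3)\alpha$.

By the Split condition, all but $7\alpha$ of this measure has an index $r$ with $C_r\cap B\ne\emptyset$ and $V_{C_r}\le D_j$. Since $B$ is disjoint from $C$, such an $r$ has $\theta_z(C_r)\ge a^2D_j$, and the item is $(C_r,D_j)$-deceptive. Lemma~\ref{lem:dec}(b) applies to $\mu_{j-1}$, because $|C_r|/D_j\le R^j\le K_{j-1}$. Summing over $r$ gives $(20\ell-10)\alpha\le6\ell\alpha$, which is false. This proves \eqref{eq:cover}.

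Next, by \eqref{eq:markov}, the items of $X$ with $V_C\le a^4D_j$ have $\nu_j$-measure at least $(20\ell-2)\alpha$. By the Merge condition, there is an $r$ with $C\subseteq U_r$ for which the items of class $z$ with $V_{U_r}\le a^{10}D_j$ have $\nu_j$-measure at least $(20\ell-9)\alpha/\ell\ge11\alpha$. The $(U_r,a^{10}D_j)$-deceptive items have $\nu_j$-measure at most $5\alpha$. Therefore $\theta_z(U_r)<a^{12}D_j$. Finally, $Q_{z,j}\subseteq Q_{z,j-1}$, and so
\[
|Q_{z,j}\setminus U_r|\le|Q_{z,j-1}\setminus A|+E_j-1\le2a^3R^{j-1}+a^3R^j\le2a^3R^j .\qedhere
\]
\end{proof}

For $j\ge1$, let $A_{z,j}$ be the first level-$j$ template that is good for $z$, if there is one. An item $x$ of class $z$ is \emph{covered} at level $j$ if it arrives after the creation of $A_{z,j}$ and $V_{A_{z,j}}(x)\le a^{13}D_j$. A covered item that belongs to $\mu_j$ is stored under $A_{z,j}$. Let $L_j$ be the set of items that are not covered. It is determined by the samples before $\mu_j$.

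\begin{corollary}\label{cor:lost}
For $1\le j<J$, we have $\mu(L_j)\le\delta:=21\ell^2J\alpha$.
\end{corollary}
\begin{proof}
Fix $z$. Let $t_0=0$, and let $t_i$ be the creation time of $A_{z,i}$, or $m$ if it does not exist. If $t_i>t_{i-1}$, then by Lemma~\ref{lem:progress} class $z$ has mass less than $20\ell\alpha$ in the interval $(t_{i-1},t_i-\alpha m]$. It thus has mass at most $21\ell\alpha$ in $(t_{i-1},t_i]$, and at most $21\ell j\alpha$ up to time $t_j$. Sum over $z$, and add $\alpha$ for the items that fail the storage test, by \eqref{eq:markov}.
\end{proof}

\paragraph{Algorithm details: splitting a query.}
For $1\le j<J$, an item of $\mu_j$ is \emph{visible} for a set $B$ of literals if it is stored under a level-$j$ template that contains $B$. We then know which literals of $B$ it violates. A pattern $P$ is \emph{$j$-regular} if $|P|\le K_j$ and the following hold.
\begin{enumerate}[leftmargin=11mm]
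\item[(R1)] No level-$j$ template $A$ has $0<|P\setminus A|<a^9R^j$.
\item[(R2)] Every $e\in P$ has $\mu_j\{x:x\text{ is visible for }P,\ V_P(x)\le a^4,\ x\text{ violates }e\}<\alpha$.
\end{enumerate}
The algorithm can test both conditions.

\begin{lemma}\label{lem:split}
Without using $\nu_J$, the algorithm can deterministically partition any query $S$ into patterns $P_0,\ldots,P_{J-1}$ such that $|P_0|\le K_0$ and $P_j$ is $j$-regular for $j\ge1$.
\end{lemma}
\begin{proof}
Start at level $J-1$ with $P=S$, noting that $k\le K_{J-1}$. At level $j\ge1$, while $P$ is not regular, delete either a set $P\setminus A$ that breaks (R1) or a literal $e$ that breaks (R2). What remains is $P_j$. The deleted literals form the pattern passed to level $j-1$, and $P_0$ is the pattern that reaches level $0$.

Each template causes at most one deletion, since it contains $P$ from then on. A deletion for (R2) lowers $V_P(x)$ on a set of $\mu_j$-measure at least $\alpha$ on which $V_P(x)\le a^4$. Since $V_P(x)$ never increases, an item takes part in at most $a^4$ such deletions. So there are at most $a^5$ of them. The number of literals passed down is at most $\ell a\cdot a^9R^j+a^5\le K_{j-1}$.
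\end{proof}

To decide when one piece can replace another, we need to compare them class by class. Define
\[
u(P)=\bigl(\sqrt{w_zq_z(P)}\bigr)_{z\in[\ell]},\qquad\text{so that}\qquad\|u(P)\|_2=\sqrt{q(P)} .
\]
The algorithm does not know these vectors, but it can estimate their inner products. Given patterns $P$ and $P'$, form a random \emph{hybrid} pattern as follows. Each coordinate independently chooses $P$ or $P'$ with a fair coin, and takes that pattern's literal on the coordinate if there is one. Let $g_{P,P'}(x)$ be the probability that $x$ violates no literal of the hybrid. Let $G_j(P,P')$ be the average of $g_{P,P'}$ under $\mu_j$, where items that are not visible for $P\cup P'$ count as $0$. The algorithm can compute this number.

\begin{lemma}\label{lem:gram}
If $P$ and $P'$ are $j$-regular, possibly equal, then $|G_j(P,P')-\langle u(P),u(P')\rangle|\le60\ell^2J\alpha$.
\end{lemma}
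\begin{proof}
Write $g=g_{P,P'}$. Call a class $z$ \emph{live} if $\theta_z(P)<a^3$ and $\theta_z(P')<a^3$. Suppose that $A_{z,j}$ exists and does not contain $P$. By (R1) and goodness, at least $(a^9-2a^3)R^j$ literals of $P$ lie outside $Q_{z,j}$. Then $\theta_z(P)\ge(a^9-2a^3)/a^5\ge a^3$. The same applies to $P'$. Consequently,
\begin{equation}\label{eq:visible}
\text{every item of $\mu_j$ that is covered and has a live class is visible for $P\cup P'$.}
\end{equation}

We first bound the contribution of the invisible items. Note that $g(x)\le2^{-\max\{V_P(x),V_{P'}(x)\}}$. An item whose class is not live is therefore $(P,a)$-deceptive, or is $(P',a)$-deceptive, or has $g(x)\le2^{-a}\le\alpha$. By \eqref{eq:visible}, Corollary~\ref{cor:lost} and Lemma~\ref{lem:dec}(a),
\begin{equation}\label{eq:g1}
0\le\mathrm E_{\mu_j}[g]-G_j(P,P')\le(\delta+\alpha)+2\cdot5\alpha+\alpha=\delta+12\alpha .
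\end{equation}

Let $p_{z,i}=1-\theta_z(e)$ if $P$ has a literal $e$ on coordinate $i$, and let $p_{z,i}=1$ otherwise. Define $p'_{z,i}$ from $P'$ in the same way, and put $c_{z,i}=(p_{z,i}+p'_{z,i})/2$. The expectation of $q_z$ on the hybrid is $\prod_ic_{z,i}$. Averaging \eqref{eq:nb} over the hybrid and using the accuracy of $\mu_j$, we obtain
\begin{equation}\label{eq:g2}
\Bigl|\mathrm E_{\mu_j}[g]-\sum_zw_z\prod_ic_{z,i}\Bigr|\le2\alpha .
\end{equation}

Put $b_{z,i}=(p_{z,i}p'_{z,i})^{1/2}\le c_{z,i}$. Then $\langle u(P),u(P')\rangle=\sum_zw_z\prod_ib_{z,i}$, so it remains to compare the two products. If $z$ is not live, both are at most $e^{-a^3/2}\le\alpha$. If $z$ is live, let $\tau_z=\max_{e\in P\cup P'}\theta_z(e)$, or $0$ if both patterns are empty. With $\rho=\min\{p_{z,i},p'_{z,i}\}$, we have
\[
c_{z,i}-b_{z,i}=\tfrac12\Bigl(\sqrt{p_{z,i}}-\sqrt{p'_{z,i}}\Bigr)^2\le\tfrac12(1-\rho)^2\le\tau_z(1-c_{z,i}).
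\]
By Lemma~\ref{lem:prod}, the two products differ by at most $\tau_z$.

Let $e$ attain $\tau_z$, say with $e\in P$. The items of class $z$ that violate $e$ have mass $w_z\tau_z$. Among them, those with $V_P>a^4$ have mass at most $\alpha w_z$, by \eqref{eq:markov}. Those that are covered and have $V_P\le a^4$ have $\mu_j$-measure less than $\alpha$, by \eqref{eq:visible} and (R2), and hence mass at most $2\alpha$. The others lie in $L_j$. Summing over all classes gives
\begin{equation}\label{eq:g3}
0\le\sum_zw_z\prod_ic_{z,i}-\langle u(P),u(P')\rangle\le\alpha+(\alpha+2\ell\alpha+\delta).
\end{equation}
The errors in \eqref{eq:g1}--\eqref{eq:g3} add up to $2\delta+16\alpha+2\ell\alpha\le60\ell^2J\alpha$.
\end{proof}

\paragraph{Algorithm details: answering a query.}
Let $\eta=64\ell^2J\alpha$. A \emph{sparse model} is a table of numbers that stand for $w_z$ and $f_i(y\mid z)$. They are fractions in $[0,1]$ with denominators at most $m$, and at most $a^2$ of them are nonzero for each pair $(z,i)$. They need not sum to $1$. A sparse model defines vectors $\hat u(P)$ by the formula for $u(P)$.

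\begin{tcolorbox}
\begin{enumerate}
\item After the pass, search for a sparse model such that $|\langle\hat u(P),\hat u(P')\rangle-G_j(P,P')|\le\eta$ for all $1\le j<J$ and all $j$-regular $P,P'$. If none is found, use the zero table.
\item Given a query $S$, split it by Lemma~\ref{lem:split}. Its \emph{signature} consists of $P_0$ and the vectors $\hat u(P_1),\ldots,\hat u(P_{J-1})$, with each entry rounded to a multiple of $\alpha$ in $[0,1]$ at distance at most $\alpha$.
\item Find the lexicographically first query $S^*$ with the same signature. Estimate $f(S)$ by $\tilde f(S)=\nu_J\{V_{S^*}=0\}$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:sig}
The search for a sparse model succeeds. If $S$ and $S'$ have the same signature, then $|\sqrt{q(S)}-\sqrt{q(S')}|\le3(J-1)\sqrt\eta$.
\end{lemma}
\begin{proof}
Take the true parameters and replace every $f_i(y\mid z)<\alpha^2$ by $0$. This is a sparse model. Each number $\sqrt{q_z(P)q_z(P')}$ is either unchanged or drops from less than $\alpha$ to $0$, so each inner product changes by at most $\alpha$. By Lemma~\ref{lem:gram}, this model fits with error $61\ell^2J\alpha$. The slack below $\eta$ allows the search to work with $\tO(1)$ bits of precision.

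Let $P_j$ and $P'_j$ be the pieces of $S$ and $S'$. For $j\ge1$, we have $\|\hat u(P_j)-\hat u(P'_j)\|_2^2\le4\ell\alpha^2\le\eta$. On $j$-regular patterns, the inner products of $\hat u$ and those of $u$ differ by at most $2\eta$. Expanding the square gives $\|u(P_j)-u(P'_j)\|_2^2\le9\eta$.

Now $q_z(S)=\prod_jq_z(P_j)$, all factors lie in $[0,1]$, and $P_0=P'_0$. Hence, for every $z$,
\[
\bigl|\sqrt{q_z(S)}-\sqrt{q_z(S')}\bigr|\le\sum_{j\ge1}\Bigl|\sqrt{q_z(P_j)}-\sqrt{q_z(P'_j)}\Bigr| .
\]
Multiply by $\sqrt{w_z}$ and apply the triangle inequality in $\mathbb R^\ell$. This gives $\|u(S)-u(S')\|_2\le3(J-1)\sqrt\eta$, and the norms of $u(S)$ and $u(S')$ differ by no more than this.
\end{proof}

\begin{theorem}\label{thm:hidden}
Let $1\le J\le\log_2k$ be an integer. Under the hidden class assumption with error at most $\gamma/(10^5\ell^2J^3)$, subcube heavy hitters can be solved by a randomized algorithm in one pass and
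\[
\tO\bigl(d\,k^{1/J}(\ell^2/\gamma)^{28}\bigr)
\]
space, including the working space for updates and queries. In particular, $J=\lfloor\log_2k\rfloor$ gives $\tO(d\cdot\poly(\ell/\gamma))$ space.
\end{theorem}
\begin{proof}
Take $a=\lfloor10^5\ell^2J^3/\gamma\rfloor$. The assumption then holds with $\alpha=1/a$.

Suppose first that $m$ is a known multiple of $a$. There are at most $(nd+1)^{K_0}(a+1)^{\ell J}=\exp(O(K_0\log(nd)))$ signatures, and their representatives $S^*$ do not depend on $\nu_J$. With probability at least $0.9$, the sample $\nu_J$ therefore estimates every $f(S^*)$ to within $\alpha$. So with probability at least $0.8$ all the samples are accurate. In the sequence
\[
\tilde f(S),\quad f(S^*),\quad q(S^*),\quad q(S),\quad f(S),
\]
the third step is controlled by Lemma~\ref{lem:sig}. Each other step changes the value by at most $\alpha$, and hence its square root by at most $\sqrt\alpha$. Thus, for all queries $S$ simultaneously,
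\begin{equation}\label{eq:final}
\Bigl|\sqrt{\tilde f(S)}-\sqrt{f(S)}\Bigr|\le3(J-1)\sqrt\eta+3\sqrt\alpha\le24\,\ell J^{3/2}\sqrt\alpha .
\end{equation}

For general $m$, run $O(\log m)$ copies in parallel, for the lengths $M=a,2a,4a,\ldots$, each with $\ell+1$ classes and alphabet $[n+1]$. Drop a copy when the stream exceeds its length. Also keep the first $a$ items, which handles $m<a$. At the end, take the copy with $m\le M<2m$ and feed it $M-m$ items equal to $(n+1,\ldots,n+1)$. If we regard these as a new class, the left side of \eqref{eq:nb} is multiplied by $m/M$, so the assumption still holds. Multiply the estimates of this copy by $M/m<2$. By \eqref{eq:final}, the error in the square root is at most
\[
\sqrt2\cdot24(\ell+1)J^{3/2}\sqrt\alpha\le68\,\ell J^{3/2}\sqrt\alpha<\sqrt\gamma/4 .
\]
We answer YES exactly when the estimate is at least $9\gamma/16$. This is correct whenever $f(S)\ge\gamma$ or $f(S)<\gamma/4$. We answer $\AllQuery$ by trying every $v$.

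It remains to bound the space. The samples kept in full take $\tO(N_0d)=\tO(a^{13}dR)$ space, and the level-$0$ template is implicit. A level $j\ge1$ has at most $a^2$ templates, each with at most $a^3d$ literals. Under each template we store at most $N_j$ items, each with at most $a^{13}D_j$ violations. Since $N_jD_j=\tO(a^{13}dR)$, the level takes $\tO(a^{28}dR)$ space. The current candidates and a sparse model take $\tO(a^3d)$ space. The exhaustive searches have constant nesting depth and enumerate objects of at most this size, reusing their space. Finally, $J\le\log_2d$, so $a=\tO(\ell^2/\gamma)$. For $J=\lfloor\log_2k\rfloor$ we have $R\le4$.
\end{proof}

\section{Concluding Remarks}

With observed classes, one pass attains the optimal space for subcube heavy hitters. With hidden classes and a closer fit to the model, one pass still attains space nearly linear in the dimension. The algorithm never recovers the labels, which the data need not determine. Several questions about the hidden case remain open.
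\begin{itemize}
\item Is nearly linear space possible with model error $\gamma/10$, or is a tradeoff like that of Theorem~\ref{thm:hidden} necessary?
\item Can the space be reduced to the $\tO(\ell d/\gamma)$ that suffices with labels?
\item For constant $\ell$, can updates and queries be done in polynomial time?
\end{itemize}

\end{document}
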